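# Distributed Subgradient Methods and the Discrepancy of Time-Varying Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the constant stepsize distributed subgradient method for the unconstrained minimization of a sum of convex Lipschitz functions, and we ask which property of a given weight sequence governs its error. The weights need only be stochastic, with self-weights at least $\theta>0$. Let $\rho(\tau)$ measure how far the influence that the agents accumulate over at most $\tau$ consecutive iterations can be from an equal share. As output we take a running average that the agents mix along with their estimates. We show that the best constant in the $1/k$ bound on its squared error, over all starting times and all horizons up to $k$, is $\max_{\tau\le k}\rho(\tau)^2/\tau$. This holds up to absolute constants, a factor $\log^2 k$, and an additive term of order $1/\theta$. At least one logarithm is unavoidable. The speed of consensus does not enter the bounds. In particular, there are time-varying weights on a directed ring for which consensus takes exponential time in the number of agents, while optimization takes polynomial time.

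## 1 Introduction

In the method of Nedić and Ozdaglar [14], each of $m$ agents repeatedly averages the estimates of its neighbors and takes a subgradient step on its own cost. The analysis in [14] rests on two properties of the weights. They are doubly stochastic, so that all costs count equally at every iteration. Their products also converge geometrically, so that the estimates stay close together. In Section 3.2 of [14], the first property is motivated by a weaker requirement: over a long period, every cost should be processed equally often.

In this paper, we ask what can be deduced from that requirement alone, once it is made quantitative. Fix an agent and a time, and look back over at most $\tau$ iterations. Add up the weights with which the subgradients of each agent have reached the chosen estimate. The *discrepancy* $\rho(\tau)$ is the largest $\ell_1$ distance between these totals and equal shares. Define

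$$\Lambda(k)=\max_{1\le\tau\le k}\frac{\rho(\tau)^2}{\tau}.$$

Suppose that the costs are convex and $L$-Lipschitz, and that the agents start within distance $R$ of a minimizer. As output, each agent keeps a running average and mixes it with the same weights as its estimate. Let $C(k)$ be the best constant in a guarantee of the following form: for every starting time and every $l\le k$, a suitable constant stepsize gives error at most $mLR\sqrt{C(k)/l}$ after $l$ iterations. Our main result is that, for every sequence of stochastic weights with self-weights at least $\theta$,

$$2^{-17}\Lambda(k)\ \le\ C(k)\ \le\ 5200\,(1+\log_2k)^2\Lambda(k)+64/\theta .$$

No connectivity condition is imposed, and the constants do not depend on $m$ or on the dimension. It follows that, for $1/2<\beta\le1$, the worst-case error is $O(k^{\beta-1})$ if and only if $\rho(\tau)=O(\tau^\beta)$.

Three examples complete the result.

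- For round-robin pairwise averaging, which satisfies the network assumptions of [14], $C(k)$ is of order $m$ for $k\ge m$, while mixing takes at least order $m^2$ steps.
- For certain weights on a directed ring, $C(k)=O(m^2\log^2k)$, while consensus takes $2^{\Omega(m)}$ steps.
- For a third sequence, $C(k)$ exceeds $\Lambda(k)+1/\theta$ by a factor of order $\log k$.

The network constant in [14] is exponential in $m$. Nedić, Olshevsky, Ozdaglar, and Tsitsiklis [13] made it polynomial for doubly stochastic weights. Later estimates for this and related methods use the spectral gap or a contraction factor per window (see Duchi *et al.* [4], Koloskova *et al.* [6], Olshevsky [16], and Wu *et al.* [23]). For fixed matrices, Neglia *et al.* [15] and Takezawa *et al.* [21] use more of the spectrum. Kovalev *et al.* [7] give optimal algorithms over classes of time-varying networks. When the weights are not doubly stochastic, one can change the algorithm, as in Nedić and Olshevsky [12] and Liang *et al.* [8]. We keep the iteration unchanged and treat each weight sequence individually. We know of no earlier rate estimate for this iteration, with general nonsmooth convex costs, that dispenses with contraction of the transition matrices.

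Our work is also connected with incremental methods driven by a Markov chain, whose analyses use mixing estimates (see Johansson *et al.* [5], Ram *et al.* [19], and Duchi *et al.* [3]). For smooth costs, the balance of a sampling order over windows has been used by Lu *et al.* [9, 10] and by Wang and Ji [22]. Chatterjee [2] shows that time averages of a nonreversible chain can converge well before it mixes.

Our proof borrows two ideas. One is the dyadic summation of Maxwell and Woodroofe [11] and Peligrad and Utev [18]. The other is the comparison of an iterate with earlier iterates and their averages, as in Shamir and Zhang [20] and Zamani and Glineur [24]. We combine them to bound, at all time scales at once, the motion of the estimates seen along a random walk through the network. This bound takes the place of the usual bound on disagreement.

Section 2 describes the model, and Section 3 develops the properties of the discrepancy. Section 4 proves the upper and lower bounds. Section 5 contains the examples, and Section 6 lists open questions.

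**Basic Notation and Notions:**

Vectors are columns, $x'$ is the transpose of $x$, and $\|x\|$ and $\|x\|_1$ are the Euclidean and $\ell_1$ norms. We write $e$ for the vector of ones and $e_i$ for the $i$-th unit vector. A vector is *stochastic* if its entries are nonnegative and add up to 1. The set of subgradients of a convex function $h$ at $x$ is $\partial h(x)$. Constants hidden in $O(\cdot)$ are absolute, except in statements about a fixed weight sequence as $k$ or $\tau$ grows.

## 2 Multi-agent Model

### 2.1 Information Exchange Model

There are $m\ge2$ agents. At time $k\ge0$, agent $i$ gives weight $a^i_j(k)$ to the estimate of agent $j$.

**Assumption 1** *(Stochastic Weights)* Every vector $a^i(k)$ is stochastic, and there is a scalar $\theta>0$ such that $a^i_i(k)\ge\theta$ for all $i$ and $k$.

Let $A(k)$ be the matrix with columns $a^1(k),\dots,a^m(k)$. We define the *influence vectors* by

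$$\pi^i(k,k)=e_i,\qquad \pi^i(k,s)=A(s)\cdots A(k-1)e_i\quad\text{for }s<k.$$

These are the columns of the transition matrices $\Phi(k-1,s)$ of [14]. The entry $\pi^i_j(k,s)$ is the weight with which the estimate of agent $j$ at time $s$ enters that of agent $i$ at time $k$. The discrepancy is

$$\rho(\tau)=\sup_{i,\ 1\le l\le\tau,\ k\ge l}\ \Big\|\sum_{t=0}^{l-1}\Big(\pi^i(k,k-t)-\frac em\Big)\Big\|_1. \tag{1}$$

The analysis in [14] estimates the corresponding sum with the norm inside. Besides $\Lambda(k)$, we use

$$\bar\Lambda(k)=\Big(\sum_{r\ge0:\ 2^r\le k}2^{-r/2}\rho(2^r)\Big)^2 .$$

### 2.2 Optimization Model

The agents minimize $f=\sum_{i=1}^mf_i$ over $\mathbb R^n$ by the iteration

$$x^i(k+1)=\sum_{j=1}^ma^i_j(k)x^j(k)-\alpha d_i(k),\qquad d_i(k)\in\partial f_i(x^i(k)), \tag{2}$$

where $\alpha>0$ is a common stepsize.

**Assumption 2** *(Lipschitz Costs)* Each $f_i$ is convex and $L$-Lipschitz on $\mathbb R^n$. The function $f$ attains its minimum $f^*$ at a point $x^*$ such that $\|x^j(0)-x^*\|\le R$ for all $j$.

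The output of agent $i$ is

$$\hat y^i(k)=\frac1k\sum_{s=1}^k\sum_{j=1}^m\pi^i_j(k,s)\,x^j(s). \tag{3}$$

The inner sum is what agent $i$ would hold at time $k$ if all subgradient steps had ceased at time $s$. Thus Eq. (3) is a finite-time form of the averaged "stopped" model of [14]. The agents compute it by exchanging one more vector, since

$$\hat y^i(k+1)=\frac k{k+1}\sum_ja^i_j(k)\hat y^j(k)+\frac1{k+1}x^i(k+1).$$

We also consider the averages used in [14], with the time index shifted by one:

$$\hat x^i(k)=\frac1k\sum_{s=1}^kx^i(s),\qquad \hat y(k)=\frac1m\sum_{i=1}^m\hat x^i(k).$$

*Starting at time $s$* means running Eqs. (2)–(3) with the weights $A(s),A(s+1),\dots$ The worst-case error of the weight sequence is

$$\mathrm{Err}(k)=\sup_{s\ge0}\ \inf_{\alpha>0}\ \sup\ \frac{f(\hat y^i(k))-f^*}{mLR},$$

where the method is started at time $s$. The inner supremum is over the agent $i$, the dimension $n$, the costs and initial vectors satisfying Assumption 2, and the choice of subgradients. By scaling, $\mathrm{Err}(k)$ does not depend on $L>0$ or $R>0$. The constant of Section 1 is

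$$C(k)=\max_{1\le l\le k}\ l\,\mathrm{Err}(l)^2 .$$

## 3 Properties of the Influence Vectors

Throughout this section, the weight vectors are stochastic.

### 3.1 Basic Properties

**Lemma 1** We have:

(a) $1\le\rho(\tau)\le2\tau$ and $1\le\bar\Lambda(k)\le(1+\log_2k)^2\Lambda(k)$.

(b) If $\rho(\tau)\le\rho_0$ for all $\tau$, then $\bar\Lambda(k)\le100\rho_0$ for all $k$.

**Proof.** (a) The function $\rho$ is nondecreasing, $\rho(1)=2(1-1/m)$, and each term in Eq. (1) has norm at most 2. The sum defining $\bar\Lambda(k)$ has at most $1+\log_2k$ terms, each at most $\sqrt{\Lambda(k)}$.

(b) The $r$-th term is at most $\min\{2\cdot2^{r/2},\rho_02^{-r/2}\}$. Splitting the sum where the two expressions cross gives two geometric series. Their total is at most $2\sqrt{2\rho_0}/(1-2^{-1/2})<10\sqrt{\rho_0}$. ■

For the lower bound we need a version of Eq. (1) with linearly increasing coefficients:

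$$\sigma(l)=\sup_{i,\ k\ge l}\ \Big\|\frac1l\sum_{t=0}^{l-1}(t+1)\Big(\pi^i(k,k-t)-\frac em\Big)\Big\|_1 .$$

**Lemma 2** For all $k\ge1$, we have $\Lambda(k)\le484\max_{1\le l\le k}\sigma(l)^2/l$.

**Proof.** Let $S^2$ be the maximum on the right. Fix an agent $i$ and a time $k'$. For $0\le h<l\le\min\{k,k'\}$, put

$$c_t=\pi^i(k',k'-t)-\frac em,\qquad T(h,l)=\sum_{t=h}^{l-1}(t-h+1)c_t .$$

For $t\ge h$ we have $\pi^i(k',k'-t)=\sum_j\pi^i_j(k',k'-h)\,\pi^j(k'-h,k'-t)$. By convexity of the norm,

$$\|T(h,l)\|_1\le(l-h)\sigma(l-h)\le S(l-h)^{3/2}.$$

We show by induction on $l$ that $\|\sum_{t<l}c_t\|_1\le22S\sqrt l$. For $l=1$, the sum is $T(0,1)$. For $l\ge2$, take $h=\lceil l/2\rceil$, so that $l/2\le h\le2l/3$. The identity

$$h\sum_{t=h}^{l-1}c_t=T(0,l)-T(0,h)-T(h,l)$$

gives $\|\sum_{t=h}^{l-1}c_t\|_1\le2Sl^{3/2}/h\le4S\sqrt l$. Since $22\sqrt{2/3}+4\le22$, the induction is complete. Hence $\rho(\tau)\le22S\sqrt\tau$ for $\tau\le k$. ■

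### 3.2 Sums along the Backward Walk

Fix an agent $i$ and a time $k\ge1$. The *backward walk* is the Markov chain $V_0,\dots,V_k$ with $V_0=i$ and

$$\mathbb P(V_{t+1}=j\mid V_0,\dots,V_t)=a^{V_t}_j(k-t-1).$$

We write $\mathbb E_t$ for expectation given $V_0,\dots,V_t$. By the definition of the influence vectors,

$$\mathbb P(V_{a+t}=j\mid V_0,\dots,V_a)=\pi^{V_a}_j(k-a,k-a-t). \tag{4}$$

A sequence $Z_0,\dots,Z_k$ of random vectors is *adapted* if each $Z_t$ is a function of $V_0,\dots,V_t$. We always set $Z_t=0$ for $t<0$, and define

$$\|Z\|_*^2=\sum_{t=0}^{k-1}\mathbb E\|Z_t\|^2,\qquad \delta_\tau(Z)^2=\sum_{t=0}^{k-1}\mathbb E\|Z_t-Z_{t-\tau}\|^2,$$

$$Q(Z)=\|Z_0\|^2+\sum_{t=0}^{k-1}\mathbb E\|Z_{t+1}-\mathbb E_tZ_{t+1}\|^2 .$$

Each of $\|\cdot\|_*$, $\delta_\tau$, and $\sqrt Q$ satisfies the triangle inequality.

**Lemma 3** Let $Z$ be adapted, and let $b_t=\mathbb E_tZ_{t+1}-Z_t$ for $0\le t<k$. For every integer $\tau\ge1$, we have:

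(a) $\delta_\tau(Z)\le2\|Z\|_*$.

(b) $\delta_\tau(Z)\le\tau\|b\|_*+\sqrt{\tau Q(Z)}$.

**Proof.** A shift to the right does not increase $\|\cdot\|_*$, which gives (a). For (b), let $\xi_0=Z_0$ and $\xi_t=Z_t-\mathbb E_{t-1}Z_t$ for $t\ge1$. With $b$ and $\xi$ equal to zero at negative times,

$$Z_t-Z_{t-\tau}=\sum_{u=1}^\tau b_{t-u}+\sum_{u=0}^{\tau-1}\xi_{t-u}.$$

The first sum consists of $\tau$ shifts of $b$. The vectors $\xi_t$ are orthogonal in mean square, and each occurs in the second sum for at most $\tau$ values of $t$. ■

The next lemma compares the cost of the agent visited by the walk with the average cost. It requires a bound on the increments of $Z$, but no bound on the distance between agents.

**Lemma 4** Let $h_1,\dots,h_m$ be 1-Lipschitz functions with $h_j(0)=0$, and let $\bar h$ be their average. Let $Z$ be adapted, with $\delta_\tau(Z)\le K\sqrt\tau$ for $\tau=1,\dots,k$. Then

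$$\Big|\sum_{t=0}^{k-1}\mathbb E\big[h_{V_t}(Z_t)-\bar h(Z_t)\big]\Big|\le K\sqrt{2k\bar\Lambda(k)} .$$

**Proof.** Put $\tilde h_j=h_j-\bar h$. Let $z$ and $\tilde z$ be functions of $V_0,\dots,V_a$, and let $1\le l\le k-a$. By Eq. (4),

$$\mathbb E_a\sum_{t=a}^{a+l-1}\big[\tilde h_{V_t}(z)-\tilde h_{V_t}(\tilde z)\big]=\sum_j\sum_{t=0}^{l-1}\Big(\pi^{V_a}_j(k-a,k-a-t)-\frac1m\Big)\big(h_j(z)-h_j(\tilde z)\big).$$

Therefore

$$\Big|\mathbb E_a\sum_{t=a}^{a+l-1}\big[\tilde h_{V_t}(z)-\tilde h_{V_t}(\tilde z)\big]\Big|\le\rho(l)\,\|z-\tilde z\|. \tag{5}$$

Let $J=\lfloor\log_2k\rfloor$, and for $0\le r\le J$ define

$$I_r=2^{-r}\sum_{t=0}^{k-1}\sum_{u=0}^{2^r-1}\mathbb E\,\tilde h_{V_t}(Z_{t-u}).$$

The quantity to be bounded is $|I_0|$. For $r<J$, we pair the lag $u<2^r$ in $I_{r+1}$ with the lag $u+2^r$, and substitute $a=t-u$. Terms with $a<0$ vanish, so

$$I_r-I_{r+1}=2^{-r-1}\sum_{a=0}^{k-1}\mathbb E\sum_{t=a}^{\min\{a+2^r,k\}-1}\big[\tilde h_{V_t}(Z_a)-\tilde h_{V_t}(Z_{a-2^r})\big].$$

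By Eq. (5) and the Cauchy–Schwarz inequality,

$$|I_r-I_{r+1}|\le2^{-r-1}\rho(2^r)\sqrt k\,\delta_{2^r}(Z)\le\tfrac12\,2^{-r/2}\rho(2^r)K\sqrt k .$$

We make the same substitution in $I_J$ and use Eq. (5) with $\tilde z=0$. Since $\|Z\|_*=\delta_k(Z)\le K\sqrt k$ and $k<2^{J+1}$,

$$|I_J|\le2^{-J}\rho(2^J)\sqrt k\,\|Z\|_*\le2^{-J/2}\rho(2^J)K\sqrt{2k}.$$

Adding these estimates proves the lemma. ■

## 4 Convergence of the Subgradient Method

For the upper bound, we normalize the problem. We replace $x$ by $(x-x^*)/(\alpha L)$ and $f_j$ by the function

$$x\mapsto\frac{f_j(x^*+\alpha Lx)-f_j(x^*)}{\alpha L^2}.$$

Then $\alpha=L=1$, $x^*=0$, and $f_j(0)=0$, while $R$ is replaced by $R/(\alpha L)$. The average cost $F=f/m$ is nonnegative.

Fix $i$ and $k$, and consider the estimates met by the backward walk,

$$Y_t=x^{V_t}(k-t).$$

With $D_t=d_{V_t}(k-t-1)$, the iteration (2) becomes

$$\mathbb E_tY_{t+1}=Y_t+D_t\qquad\text{for }0\le t<k. \tag{6}$$

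For $\mu\ge0$, we define an adapted comparison sequence by

$$Z^\mu_k=0,\qquad Z^\mu_t=\frac{\mathbb E_tZ^\mu_{t+1}+\mu Y_t}{1+\mu},\qquad \Delta^\mu=Y-Z^\mu .$$

Thus $Z^\mu$ is a discounted average of earlier estimates, with memory about $1/\mu$, and $Z^0$ is identically the minimizer. We write

$$I(Z)=\sum_{t=0}^{k-1}\mathbb E\big[f_{V_t}(Z_t)-F(Z_t)\big].$$

**Lemma 5** *(Basic Iterate Relation)* Let Assumptions 1 and 2 hold, and let the problem be normalized. For $\mu\ge0$, define

$$N_\mu=Q(\Delta^\mu)+2\mu\|\Delta^\mu\|_*^2,\qquad G_\mu=\sum_{t=0}^{k-1}\mathbb E\big[F(Y_t)-F(Z^\mu_t)\big].$$

We then have:

(a) $G_\mu\ge0$.

(b) $N_\mu+2G_\mu\le R^2+4k+4\sqrt{kQ(Y)/\theta}+2|I(Y)|+2|I(Z^\mu)|$.

**Proof.** We omit the superscript $\mu$.

(a) For $\mu=0$, this follows from $F\ge0=F(0)$. For $\mu>0$, convexity gives

$$(1+\mu)\mathbb EF(Z_t)\le\mathbb EF(Z_{t+1})+\mu\mathbb EF(Y_t).$$

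Summing over $t$, we obtain $\mu G_\mu\ge F(Z_0)-F(Z_k)=F(Z_0)\ge0$.

(b) The definition of $Z$ and Eq. (6) give

$$\mathbb E_tZ_{t+1}=Z_t-\mu\Delta_t,\qquad \mathbb E_t\Delta_{t+1}=\Delta_t+(\mu\Delta_t+D_t). \tag{7}$$

Hence $\|\mathbb E_t\Delta_{t+1}\|^2\ge\|\Delta_t\|^2+2\mu\|\Delta_t\|^2+2D_t'\Delta_t$. We add the conditional variance of $\Delta_{t+1}$ to both sides, take expectations, and sum over $t$. Since $\|\Delta_k\|=\|Y_k\|\le R$, the result is

$$N_\mu+2\sum_{t=0}^{k-1}\mathbb E\,D_t'\Delta_t\le R^2. \tag{8}$$

The vector $D_t$ is a subgradient of $f_{V_t}$ at $X_t=x^{V_t}(k-t-1)$, and $\|D_t\|\le1$. Therefore

$$D_t'\Delta_t\ge f_{V_t}(X_t)-f_{V_t}(Z_t)-\|Y_t-X_t\|\ge f_{V_t}(Y_t)-f_{V_t}(Z_t)-2\|Y_t-X_t\|. \tag{9}$$

With conditional probability at least $\theta$, we have $V_{t+1}=V_t$, and in that case $Y_{t+1}=X_t$. Thus

$$\theta\|X_t-\mathbb E_tY_{t+1}\|^2\le\mathbb E_t\|Y_{t+1}-\mathbb E_tY_{t+1}\|^2 .$$

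Together with Eq. (6), this yields

$$\sum_{t=0}^{k-1}\mathbb E\|Y_t-X_t\|\le k+\sqrt{kQ(Y)/\theta}. \tag{10}$$

Finally, $\sum_t\mathbb E[f_{V_t}(Y_t)-f_{V_t}(Z_t)]=G_\mu+I(Y)-I(Z)$. Substituting this and Eqs. (9)–(10) in Eq. (8) proves (b). ■

Lemma 4 bounds the terms $I(\cdot)$ by increments, and Lemma 3 bounds increments by the quantities $N_\mu$. Using Lemma 5 for all memory lengths together closes this circle.

**Proposition 1** *(Upper Bound)* Let Assumptions 1 and 2 hold. For $k\ge1$, let

$$\mathcal B(k)=\frac{mR^2}{\alpha k}+\alpha mL^2\Big(1300\,\bar\Lambda(k)+\frac{16}\theta\Big).$$

We then have:

(a) For every agent $i$,

$$f(\hat y^i(k))\le\frac1k\sum_{s=1}^k\sum_{j=1}^m\pi^i_j(k,s)f(x^j(s))\le f^*+\mathcal B(k).$$

(b) If the matrices $A(s)$ are doubly stochastic, then

$$f(\hat y(k))\le\frac1m\sum_{i=1}^mf(\hat x^i(k))\le f^*+\mathcal B(k).$$

**Proof.** (a) The first inequality follows from convexity. For the second, we normalize the problem. Let $\mu$ range over $\{0,1,1/2,\dots,1/k\}$, and let $N$ be the largest of the corresponding values $N_\mu$. Since $\Delta^0=Y$, we have $Q(Y)\le N$. For $\mu>0$,

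$$\sqrt{Q(Z^\mu)}\le\sqrt{Q(Y)}+\sqrt{Q(\Delta^\mu)}\le2\sqrt N,\qquad \|\Delta^\mu\|_*\le\sqrt{N/(2\mu)} .$$

For $\tau\le1/\mu$, Lemma 3(b) and the first relation in Eq. (7) give

$$\delta_\tau(Z^\mu)\le\tau\mu\|\Delta^\mu\|_*+2\sqrt{\tau N}\le\big(2+1/\sqrt2\big)\sqrt{\tau N}. \tag{11}$$

For $\tau\ge1/\mu$, Lemma 3(a) gives

$$\delta_\tau(\Delta^\mu)\le\sqrt{2N/\mu}\le\sqrt{2\tau N}. \tag{12}$$

Given $\tau\le k$, both estimates apply with $\mu=1/\tau$. Since $Y=Z^\mu+\Delta^\mu$, it follows that $\delta_\tau(Y)\le4.2\sqrt{\tau N}$.

Now fix $\mu>0$. For $1/\mu<\tau\le k$, the relation $Z^\mu=Y-\Delta^\mu$ and Eq. (12) give $\delta_\tau(Z^\mu)\le6\sqrt{\tau N}$. For smaller $\tau$, the same bound follows from Eq. (11). It is trivial for $Z^0=0$.

We may therefore apply Lemma 4 to $Y$ and to every $Z^\mu$, with $K=6\sqrt N$. This shows that $|I(Y)|$ and $|I(Z^\mu)|$ are at most $9\sqrt{k\bar\Lambda(k)N}$. Put

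$$b=\sqrt k\,\Big(36\sqrt{\bar\Lambda(k)}+4/\sqrt\theta\Big),\qquad H=R^2+4k+b^2/2 .$$

By Lemma 5(b), for every $\mu$ in the range,

$$N_\mu+2G_\mu\le R^2+4k+b\sqrt N\le H+N/2 .$$

Choosing $\mu$ with $N_\mu=N$ and using Lemma 5(a), we find $N/2\le H$. Choosing $\mu=0$, we then find $G_0\le H$. Since $\bar\Lambda(k)\ge1$,

$$\frac1k\sum_{t=0}^{k-1}\mathbb EF(Y_t)\le\frac{R^2}k+1300\,\bar\Lambda(k)+\frac{16}\theta .$$

By Eq. (4), the law of $V_t$ is $\pi^i(k,k-t)$. Undoing the normalization and multiplying by $m$ gives the result.

(b) Double stochasticity implies $\sum_i\pi^i(k,s)=e$. We average the second inequality of part (a) over $i$ and use convexity. ■

The self-weights were used only in Eq. (10). Suppose instead that $d_i(k)$ is a subgradient at the combined point $\sum_ja^i_j(k)x^j(k)$. Then $X_t=\mathbb E_tY_{t+1}$ and $\|Y_t-X_t\|\le1$. For that variant, Proposition 1 holds for all stochastic weights, without the term $16/\theta$.

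We turn to lower bounds, for which one-dimensional problems suffice.

**Lemma 6** Let the weight vectors be stochastic, and let $l\ge1$. We then have:

(a) Suppose that there are a starting time and a scalar $\gamma\ge0$ with the following property. For every $\alpha$, some problem satisfying Assumption 2, with all agents starting at $x^*$, has $f(\hat y^i(l))-f^*\ge\alpha mL^2\gamma$ for some $i$. Then

$$\mathrm{Err}(l)\ge\min\Big\{\frac12,\sqrt{\frac\gamma{4l}}\Big\}.$$

(b) $\mathrm{Err}(l)\ge\sigma(l)/(16l)$.

**Proof.** (a) Given $\alpha$, take $f_j(x)=\epsilon|x|$ and $x^j(0)=R$ for all $j$, where $\epsilon=\min\{L,R/(2\alpha l)\}$. All estimates remain equal and at least $R/2$ for $l$ iterations. The error is therefore at least $m\min\{LR/2,\,R^2/(4\alpha l)\}$. If the minimum is $LR/2$, we are done. Otherwise, the larger of this error and $\alpha mL^2\gamma$ is at least their geometric mean, which is $mLR\sqrt{\gamma/(4l)}$.

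(b) Fix $i$ and $k\ge l$, and put

$$c_t=\pi^i(k,k-t)-\frac em,\qquad v=\frac1l\sum_{t=0}^{l-1}(t+1)c_t,\qquad \nu=\|v\|_1\le l+1.$$

Let $u$ be the vector of signs of the entries of $v$, and define

$$g=\frac L4\Big(u-\frac{e'u}m\,e\Big),\qquad \epsilon=\frac{L\nu}{4(l+1)},\qquad f_j(x)=-g_jx+\epsilon|x| .$$

These costs are $L$-Lipschitz, and $f(x)=m\epsilon|x|$. Since $e'v=0$, we have $g'v=L\nu/4$.

Start the method at time $k-l$ with all estimates equal to 0. Every subgradient satisfies $-d_j\ge g_j-\epsilon$, and $g'e=0$. Along the backward walk from agent $i$, we therefore have

$$\mathbb EY_t\ge\alpha\sum_{p=t}^{l-1}(g'c_p-\epsilon).$$

Averaging over $t=0,\dots,l-1$ gives

$$\hat y^i(l)\ge\alpha\Big(g'v-\frac{\epsilon(l+1)}2\Big)=\frac{\alpha L\nu}8 .$$

The error is thus at least $\alpha mL^2\nu^2/(64l)$. By part (a), $\mathrm{Err}(l)\ge\nu/(16l)$. We now take the supremum over $i$ and $k$. ■

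We can now state our main result.

**Proposition 2** *(Worst-Case Error)* Let Assumption 1 hold. We then have:

(a) For all $k\ge1$,

$$2^{-17}\Lambda(k)\le C(k)\le5200\,\bar\Lambda(k)+\frac{64}\theta\le5200\,(1+\log_2k)^2\Lambda(k)+\frac{64}\theta .$$

(b) For $1/2<\beta\le1$, we have $\mathrm{Err}(k)=O(k^{\beta-1})$ if and only if $\rho(\tau)=O(\tau^\beta)$.

(c) For $\mathrm{Err}(k)=O(k^{-1/2})$, the condition $\rho(\tau)=O(\sqrt\tau)$ is necessary, and the condition $\sum_r2^{-r/2}\rho(2^r)<\infty$ is sufficient.

**Proof.** (a) By Lemmas 6(b) and 2,

$$C(k)\ge\frac1{256}\max_{l\le k}\frac{\sigma(l)^2}l\ge\frac{\Lambda(k)}{256\cdot484}\ge2^{-17}\Lambda(k).$$

Starting at a later time does not increase $\rho$. Minimizing $\mathcal B(l)$ over $\alpha$ therefore gives $l\,\mathrm{Err}(l)^2\le4(1300\bar\Lambda(l)+16/\theta)$. It remains to use the monotonicity of $\bar\Lambda$ and Lemma 1(a).

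(b), (c) If $\mathrm{Err}(k)=O(k^{\beta-1})$ with $\beta\ge1/2$, then $C(k)=O(k^{2\beta-1})$. Since $\Lambda(k)\ge\rho(k)^2/k$, part (a) gives $\rho(k)=O(k^\beta)$. Conversely, if $\rho(\tau)=O(\tau^\beta)$ with $\beta>1/2$, summing a geometric series gives $\bar\Lambda(k)=O(k^{2\beta-1})$. Under the summability condition in (c), $\bar\Lambda$ is bounded. In both cases, part (a) gives the stated rate. ■

Each power $\beta\in(0,1)$ occurs under Assumptions 1–3 of [14]. Let two agents both use the weights $(\tfrac12+b_k,\tfrac12-b_k)$, where $b_k=(k+1)^{\beta-1}/4$. Then $\rho(\tau)$ is of exact order $\tau^\beta$. For $\beta<1/2$, the rate $k^{-1/2}$ survives although the accumulated imbalance is unbounded. For $\beta>1/2$, that rate is lost although the influence vectors approach the uniform vector.

## 5 Three Weight Sequences

### 5.1 Round-Robin Averaging

Let $m\ge9$ be odd, and label the agents by $\mathbb Z_m$. At time $k$, agent $i$ averages its estimate, with equal weights, with that of agent $k-i$. If $k-i=i$, it keeps its own estimate. This is the usual schedule of a round-robin tournament. The weights are symmetric, $\theta=1/2$, and each pair communicates once in every $m$ steps.

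**Proposition 3** For the round-robin weights, we have:

(a) $\rho(\tau)\le2m$ for all $\tau$, and $C(k)$ is of exact order $m$, uniformly over $k\ge m$.

(b) For $1\le t\le k$, we have $\max_i\|\pi^i(k,k-t)-e/m\|_1\ge\cos^{t-1}(\pi/m)$.

**Proof.** Put $U_t=2V_t-(k-t)\in\mathbb Z_m$. Then $U_{t+1}=\pm(U_t+1)$, each sign having probability $1/2$. In particular, $U_t$ is symmetrically distributed for $t\ge1$. For $\omega=2\pi r/m$ with $1\le r<m$, induction on $t\ge1$ gives

$$\mathbb E\exp(2\mathrm i\omega V_t)=\exp(\mathrm i\omega(k-t))\,\cos(\omega(U_0+1))\,\cos^{t-1}\omega. \tag{13}$$

Since $m$ is odd, the functions $j\mapsto\exp(2\mathrm i\omega j)$ are all the nontrivial characters of $\mathbb Z_m$.

(a) We have $|1-\exp(-\mathrm i\omega)\cos\omega|=|\sin\omega|$. By Eq. (13), the Fourier coefficient of any sum in Eq. (1) has modulus at most $1+2/|\sin\omega|\le3/|\sin\omega|$. The Cauchy–Schwarz inequality and Parseval's identity give

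$$\rho(\tau)^2\le9\sum_{r=1}^{m-1}\frac1{\sin^2(2\pi r/m)}=3(m^2-1).$$

Thus $C(k)=O(m)$ by Lemma 1(b) and Proposition 2(a).

For the reverse bound, note that $2V_t$ lies in $k\pm U_0+\{-2t,\dots,0\}$. Hence fewer than $4\tau$ agents can be visited at times $t<\tau$. For $\tau=\lfloor m/8\rfloor$, at least half of the agents receive no weight, so $\rho(\tau)\ge\tau$. It follows that $\Lambda(k)\ge\lfloor m/8\rfloor$, and Proposition 2(a) applies.

(b) Use Eq. (13) with $r=(m-1)/2$ and with the agent for which $U_0=-1$. ■

By part (b), the sum of the mixing errors over time is at least of order $m^2$ once $k\ge m^2$. Proposition 1(b) thus improves by a factor of order $m$ on any bound proportional to that sum, for the averages considered in [14].

### 5.2 A Ring with Exponentially Slow Consensus

Let $m\ge6$ be even, label the agents by $\mathbb Z_m$, and fix a function $q:\mathbb Z_{2m}\to[1/3,2/3]$. Let

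$$a^i_{i+1}(k)=q(2i+k),\qquad a^i_i(k)=1-q(2i+k).$$

The graph is a fixed directed ring, and Assumptions 1–3 of [14] hold with $\eta=1/3$ and $B=1$. Part (b) below uses moving traps, a device known from the slow examples in Avin *et al.* [1] and Olshevsky and Tsitsiklis [17].

**Proposition 4** For these weights, we have:

(a) For every $q$, $\rho(\tau)=O(m\sqrt\tau)$. Hence $C(k)=O(m^2\log^2k)$ for $k\ge2$.

(b) Let $q(u)=1/3$ when $u\bmod m\in\{1,\dots,m/2-1\}$, and let $q(u)=2/3$ otherwise. Then for every odd $k$ there are agents $i$ and $j$ such that

$$\|\pi^i(k,k-t)-\pi^j(k,k-t)\|_1\ge1\qquad\text{for all }t\le\min\{k,2^{m/2-3}\}.$$

**Proof.** Put $U_t=2V_t+k-t-1\in\mathbb Z_{2m}$. This is a time-homogeneous chain that moves from $u$ to $u+1$ with probability $q(u)$, and to $u-1$ otherwise. Let $p_t$ be its law, defined for all $t\ge0$. Then $\pi^i_j(k,k-t)=p_t(2j+k-t-1)$, and $p_t$ is supported on one parity class.

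(a) The two-step chain holds with probability at least $1/3$. Its matrix is therefore $\frac13I+\frac23K$ for a stochastic matrix $K$, and its $u$-th power is $\sum_r\beta_u(r)K^r$, where $\beta_u$ is the binomial law with parameters $u$ and $2/3$. By unimodality, with $u=\lfloor t/2\rfloor$,

$$\|p_{t+2}-p_t\|_1\le\|\beta_{u+1}-\beta_u\|_1=\tfrac43\max_r\beta_u(r)=O\big((t+1)^{-1/2}\big).$$

Split the times $0,\dots,l-1$ into blocks of length $2m$ and a remainder. The remainder contributes at most $4m$ to Eq. (1).

In a block beginning at $t_0$, replace each $p_t$ by whichever of $p_{t_0}$ and $p_{t_0+1}$ has an index of the same parity as $t$. As $t$ runs over the times of one parity in the block, $2j+k-t-1$ runs over an entire parity class. After the replacement, every agent $j$ thus receives total weight 2, which is exactly its equal share. The replacement changes the block sum by at most $2m\sum_{t\text{ in block}}\|p_{t+2}-p_t\|_1$ in $\ell_1$ norm. Summing over the blocks gives $\rho(\tau)=O(m\sqrt\tau)$, and Proposition 2(a) applies.

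(b) Choose $i$ and $j$ so that $U_0=0$ and $U_0=m$, respectively. At distance between 1 and $m/2-1$ from its starting point, each chain steps toward that point with probability $2/3$. By the gambler's ruin formula, an excursion reaches distance $m/2$ with probability $1/(2^{m/2}-1)$. For $t\le2^{m/2-3}$, each chain therefore stays at distance less than $m/2$ from its starting point with probability at least $3/4$. These two regions are disjoint, which proves the claim. ■

For the weights in part (b), error $\epsilon mLR$ with $\epsilon\le1$ is reached in $O(m^2\epsilon^{-2}\log^2(m/\epsilon))$ iterations, whereas consensus needs exponentially many. Moreover, the limit vectors $\phi(s)$ of [14] do not converge to $e/m$. Indeed, $\phi(s)=A(s)\phi(s+1)$, so such convergence would force $A(s)e\to e$. This fails because the sequence $A(s)$ is periodic and is not doubly stochastic.

### 5.3 A Logarithmic Factor Is Needed

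Imbalances on different time scales can act in different coordinates, and their effects then add up.

**Proposition 5** There is an absolute constant $c>0$ such that, for arbitrarily large $k$, some weight sequence satisfying Assumption 1 has

$$C(k)\ge c\,\big(\Lambda(k)+1/\theta\big)\log_2k .$$

**Proof.** Let $J\ge3$ and $m=2J$, and label the agents by $(r,\pm)$ for $r=1,\dots,J$. Put $b_r=2^{-r}/m$, $\tau_r=4^rm^3$, and $k=2\tau_J$. Let $w_r(s)$ have period $2\tau_r$, with value $1$ for $s=1,\dots,\tau_r$ and value $-1$ on the rest of the period. All agents use the same weight vector $\phi(s)$, given by

$$\phi_{(r,\pm)}(s)=1/m\pm b_rw_r(s).$$

We may take $\theta=1/(2m)$. An influence vector $\pi^i(s',s)$ with $s<s'$ equals $\phi(s)$. Hence

$$\rho(\tau)\le2+2\sum_r\min\{2^{-r}\tau/m,\ 2^rm^2\}\le2+8\sqrt{m\tau}\le9\sqrt{m\tau}.$$

Thus $\Lambda(k)+1/\theta\le83m$. We also have $\log_2k\le6J$.

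On $\mathbb R^J$, take the costs

$$f_{(r,\pm)}(x)=\mp x_r+\sum_{p=1}^J\psi_p(x_p),\qquad \psi_p(u)=\max\{b_pu,-2b_pu\}.$$

They are 2-Lipschitz, and $f(x)=m\sum_p\psi_p(x_p)$ is minimized at 0. Start all agents at 0, and first let $\alpha=1$. Fix a coordinate $r$, and put $y(s)=\sum_j\phi_j(s)x^j_r(s)$. Then

$$y(s+1)=y(s)+2b_rw_r(s+1)-\sum_j\phi_j(s+1)\zeta_j(s),$$

where $\zeta_j(s)\in\partial\psi_r(x^j_r(s))\subset[-2b_r,b_r]$.

We have $|y(s+1)-y(s)|\le1$ and $|x^j_r(s+1)-y(s)|\le2$, so $|x^j_r(s)-y(s)|\le3$ for all $s$. If $y(s)<-3$, then every $\zeta_j(s)$ equals $-2b_r$, and $y(s+1)\ge y(s)$. Therefore $y(s)\ge-4$ for all $s$. During each half-period in which $w_r=1$, the value $y$ increases by at least $b_r$ per step. The average of $y(1),\dots,y(k)$ is thus at least $b_r\tau_r/4-4$.

The $r$-th coordinate of $\hat y^i(k)$ differs from this average by at most $3/k$. Since $b_r\tau_r\ge72$, that coordinate is at least $b_r\tau_r/8$. Using $b_r^2\tau_r=m$, we obtain

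$$f(\hat y^i(k))-f^*\ge\frac m8\sum_rb_r^2\tau_r=\frac{Jm^2}8 .$$

The costs are positively homogeneous, so with stepsize $\alpha$ the error is multiplied by $\alpha$. Lemma 6(a), with $L=2$ and $\gamma=Jm/32$, now gives $C(k)\ge Jm/128$. ■

## 6 Conclusions

We have bounded the error of the constant stepsize distributed subgradient method, from above and below, by the discrepancy of its weight sequence. The bounds hold for convex Lipschitz costs and for all stochastic weights with self-weights bounded below. They agree up to constants, a factor $\log^2k$, and an additive term of order $1/\theta$, when the worst starting time and horizon are considered. What the averaged output needs from the network is a balanced accumulation of influence, and this can hold long before the agents agree.

Several questions remain open.

- Propositions 2 and 5 place the largest ratio of $C(k)$ to $\Lambda(k)+1/\theta$ between the orders $\log k$ and $\log^2k$. We have not determined which power is correct.

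- Our guarantee for each individual agent concerns the mixed average $\hat y^i(k)$. For the unmixed averages $\hat x^i(k)$, we bound only the mean error over the agents, and only for doubly stochastic weights. We have no corresponding bound for the last iterate.

- The lower bounds concern a common constant stepsize. Stepsizes that vary with the agent and with time can offset an imbalance in the weights, and the best accuracy attainable in this way is not determined here.
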